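# The Penalty Method as the Overlap of Two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceperley and Dewing showed that a Metropolis walk remains exact when the energy difference carries normal noise of known variance $\sigma^2$, provided a penalty $\sigma^2/2$ is added to each estimate. We prove this with two equations. They identify the probability flux between two states, in either direction, with the area lying under both of two Gaussian curves. No integral is evaluated, and no map between forward and reverse noise is constructed. The same construction shows that the penalty formula is exactly optimal, and that no nonzero exact formula exists when the variance is estimated from a fixed number of data points. We compare the argument with earlier proofs.

## I. Introduction

The random walk of Metropolis *et al.* [1] samples a distribution $\pi(s)\propto\exp(-V(s)/k_BT)$ by proposing moves from a density $T(s\to s')$ and accepting them with some probability $A(s\to s')$. In equilibrium, a move and its reverse are proposed at the rates

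$$
w=\pi(s)\,T(s\to s'),\qquad w'=\pi(s')\,T(s'\to s).
$$

*Detailed balance* is the equality of the accepted fluxes:

$$
w\,A(s\to s')=w'A(s'\to s). \tag{1}
$$

Integrating over $s$ shows that as much probability enters $s'$ as leaves it. Hence $\pi$ is stationary, and an ergodic walk converges to it. The usual choice $A=\min(1,w'/w)$ works because both fluxes are then $\min(w,w')$.

When the energy comes from a second Monte Carlo calculation, the ratio $w'/w$ can only be estimated. Ceperley and Dewing [2] found an acceptance formula that compensates exactly for normally distributed errors. They verified it by computing $A$ in terms of error functions. The simplest proof we know in the literature is that of Nicholls, Fox and Watt [3], who pair the forward and reverse noise by an involution.

In this article we show that the one-line argument for the noiseless walk already covers the noisy one. It is enough to replace the numbers $w$ and $w'$ by Gaussian curves having those areas. Section II contains the whole proof. Sections III and IV treat two questions left open in Ref. [2], and Sec. V discusses earlier proofs and the sources of the ideas used.

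## II. Detailed balance with normal noise

Fix two states and put $\Delta=\ln(w/w')$. For a symmetric proposal this is the energy difference in units of $k_BT$. We may take $w,w'>0$, since a move whose reverse has zero rate is always rejected, and both fluxes then vanish.

Suppose that each attempt at $s\to s'$ produces a fresh estimate $\delta$, normally distributed with mean $\Delta$ and known variance $\sigma^2\ge0$. The variance may depend on the pair of states but, as in Ref. [2], it is the same for both directions. The move is accepted with probability

$$
a_P(\delta)=\min\bigl(1,\;e^{-\delta-\sigma^2/2}\bigr), \tag{2}
$$

so that $A(s\to s')=\langle a_P(\delta)\rangle$, the average being over the noise. The theorem of Ceperley and Dewing is that *this rule satisfies Eq. (1) for every $\Delta$ and every $\sigma$.*

To prove it, assign to $s$ and $s'$ any two real numbers $b$ and $b'$ a distance $\sigma$ apart. With $\phi$ the standard normal density, let $\rho(x)=w\,\phi(x-b)$ and $\rho'(x)=w'\phi(x-b')$. Expanding a square gives

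$$
\ln\frac{\rho(x)}{\rho'(x)}=\bigl[\Delta+(b-b')(x-b)\bigr]+\frac{\sigma^2}{2}. \tag{3}
$$

If $x$ is drawn from the density $\rho/w$, the bracket is normal with mean $\Delta$ and variance $\sigma^2$, so it can serve as $\delta$. Therefore

$$
w\,A(s\to s')=\int dx\,\rho\,\min\Bigl(1,\frac{\rho'}{\rho}\Bigr)=\int dx\,\min(\rho,\rho'). \tag{4}
$$

The construction treats the two states alike, so the reverse flux is $\int dx\,\min(\rho',\rho)$, which is the same. ∎

Physically, $x$ is the coordinate of a harmonic spring in thermal equilibrium, whose anchor jumps from $b$ to $b'$ when the system moves. The work done on the spring has variance $\sigma^2$, which is the noise, and mean $\sigma^2/2$, which is the penalty. The spring appears only in the proof, and its anchors are chosen separately for each pair of states.

The value of $A$ was not needed, but it can be read off. For $\sigma>0$ the curves cross once, so their common area consists of one tail of each. By Eq. (3), the region $\rho<\rho'$ holds a fraction $\Phi(-\Delta/\sigma-\sigma/2)$ of the area under $\rho$, where $\Phi$ is the normal distribution function. Adding the corresponding tail of $\rho'$ gives

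$$
A=\Phi\Bigl(-\frac{\Delta}{\sigma}-\frac{\sigma}{2}\Bigr)+e^{-\Delta}\,\Phi\Bigl(\frac{\Delta}{\sigma}-\frac{\sigma}{2}\Bigr), \tag{5}
$$

which is the error function formula of Ref. [2].

## III. Optimality

Ceperley and Dewing conjectured that $a_P$ is close to optimal. It is in fact exactly optimal.

Fix $\sigma>0$. For a measurable rule $0\le a(\delta)\le1$, let $A(\Delta)$ be its average when $\delta$ has mean $\Delta$. Since $\Delta$ is unknown during the walk, we call the rule *exact* if $A(\Delta)=e^{-\Delta}A(-\Delta)$ for all real $\Delta$. We claim that *a rule is exact if and only if*

$$
a(\delta)=e^{-\delta-\sigma^2/2}\,a(-\delta-\sigma^2)\quad\text{for almost every }\delta. \tag{6}
$$

To see this, use the curves of Sec. II. At the point $x$ the forward estimate is $\delta=\ln(\rho/\rho')-\sigma^2/2$. The reverse estimate is $\ln(\rho'/\rho)-\sigma^2/2=-\delta-\sigma^2$. The net flux is therefore

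$$
wA(\Delta)-w'A(-\Delta)=\int dx\,\bigl[\rho\,a(\delta)-\rho'a(-\delta-\sigma^2)\bigr]=w\,\langle g(\delta)\rangle, \tag{7}
$$

where $g$ is the left side of Eq. (6) minus the right side. Thus Eq. (6) implies exactness.

Conversely, if the rule is exact, then putting $t=\Delta/\sigma^2$ in Eq. (7) gives

$$
\int d\delta\;g(\delta)\,e^{-\delta^2/(2\sigma^2)}\,e^{t\delta}=0 \tag{8}
$$

for all real $t$. Because $|g(\delta)|\le1+e^{-\delta}$, the integral is an entire function of $t$, so it also vanishes for imaginary $t$. An integrable function with zero Fourier transform vanishes almost everywhere, and Eq. (6) follows.

Applying the bound $a\le1$ to each side of Eq. (6), we find that *every exact rule obeys*

$$
a(\delta)\le a_P(\delta)\quad\text{for almost every }\delta. \tag{9}
$$

The linear programming solutions of Ref. [2] had a slightly higher integrated acceptance than $a_P$. They were required to satisfy detailed balance only on a grid of values of $\Delta$. By Eq. (9), no such gain is possible when balance holds exactly for all $\Delta$.

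## IV. Uncertain variance

Now suppose that $\sigma$ is unknown and that $\delta$ is the mean of a fixed number $n\ge2$ of independent, identically distributed normal estimates. The usual unbiased estimate $\chi^2$ of $\sigma^2$ is independent of $\delta$ and has density

$$
P(\chi^2;\sigma)=\frac{(\mu/\sigma^2)^{\mu}}{\Gamma(\mu)}\,(\chi^2)^{\mu-1}e^{-\mu\chi^2/\sigma^2},\qquad \mu=\frac{n-1}{2}. \tag{10}
$$

Ceperley and Dewing sought a rule $0\le a(\delta,\chi^2)\le1$ satisfying detailed balance for all $\Delta$ and $\sigma$, and obtained approximate solutions. We claim that *any exact solution vanishes almost everywhere.*

Given a solution, let $a_\sigma(\delta)$ be its average over the density (10). This is an exact rule at noise level $\sigma$, so Eq. (9) applies to it. For $\sigma\ge1$, Eq. (10) gives $P(\chi^2;1)\le\sigma^{n-1}P(\chi^2;\sigma)$. Hence, for almost every $\delta$,

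$$
a_1(\delta)\le\sigma^{n-1}a_\sigma(\delta)\le\sigma^{n-1}e^{-\delta-\sigma^2/2}. \tag{11}
$$

Letting $\sigma\to\infty$ through the integers shows that $a_1=0$ almost everywhere. Since $P(\chi^2;1)>0$, the same is true of $a$.

## V. Comparison with other proofs

### A. Method of Nicholls, Fox and Watt

Reference [3] proves detailed balance for a general class of randomized acceptance rules, defined by an involution of the noise and its Jacobian. It then exhibits an involution that yields the penalty method. Andrieu, Lee and Livingstone [4] treat noisy energies within a broader theory of involutions.

For a fair comparison we remove the general theory and keep only what normal noise requires. Writing $\delta=\Delta+\sigma z$, three steps remain:

1. Establish $\phi(z)\,e^{-\sigma z-\sigma^2/2}=\phi(z+\sigma)$.
2. Take the density inside the minimum. This gives the forward flux $\int dz\,\min[w\phi(z),w'\phi(z+\sigma)]$ and the reverse flux $\int dz\,\min[w'\phi(z),w\phi(z+\sigma)]$.
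3. Introduce the involution $z\mapsto-\sigma-z$, and check that it preserves $dz$ and carries one integrand into the other.

Equations (3) and (4) correspond to the first two steps. The third is absent from Sec. II, where each Gaussian belongs to a state rather than to a move, so that both fluxes have the same integrand from the start. All we use in its place is that the variance $(b-b')^2$ does not depend on the order of the states.

The two arguments rest on the same Gaussian algebra and are related by an affine change of coordinates. The simplification is the removal of one step from a proof that was already short. The involution reappears in Eq. (6), where it serves to classify all exact rules.

### B. Integral equation methods

The original proof [2] splits the average at $\delta=-\sigma^2/2$, integrates both pieces, and checks detailed balance on the result, Eq. (5). A recent account of Metropolis sampling with Gaussian uncertainty is given in Ref. [5].

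Ball, Fink and Bowler [6] reduce detailed balance to a parity condition and solve it by Wiener–Hopf factorization. They reach $a_P$ as a limit of solutions which they argue are optimal. Once $a_P$ is known, their parity idea can be shortened to showing that $e^{\Delta/2}A(\Delta)=e^{-\sigma^2/8}\langle e^{-|\delta|/2}\rangle$, which is even in $\Delta$. This still requires rewriting the minimum with an absolute value, completing a square, shifting the variable and reflecting it.

Frenkel, Schrenk and Martiniani [7] recover the penalty from the identity $\langle e^{-\delta-\sigma^2/2}\rangle=e^{-\Delta}$. This explains its size, but an unbiased ratio does not by itself imply detailed balance. For example, let $w'/w=1/2$, and let the noise multiply the ratio by 0 or 2 with equal probability. Both directions are then accepted half of the time, which violates Eq. (1).

### C. Auxiliary variables

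The ingredients of Sec. II are familiar from other settings. Equation (4), for an arbitrary pair of potentials, is the identity behind Bennett's acceptance ratio method [8]. Drawing an auxiliary variable whose distribution depends on the states, and holding it fixed during the move, is the device of the exchange algorithm [9]. Reference [3] lists that algorithm and the penalty method as separate examples.

The mean work $\sigma^2/2$ between two displaced parabolas is the reorganization energy of Marcus theory [10]. In option pricing, averages of this type have been expressed as Bayes risks, that is, as overlaps of two weighted densities [11]. Our contribution is to apply this picture to the penalty formula. The proof assumes none of these results.

## VI. Conclusion

The penalized estimate $\delta+\sigma^2/2$ is distributed as the logarithm of the ratio of two Gaussian curves with areas $w$ and $w'$. The flux in either direction is the area they share, which proves detailed balance at every noise level, including asymmetric proposals and variances that depend on the pair of states. When the variance is known, no exact rule based on $\delta$ accepts more moves. When it is estimated from a fixed number of normal data points, any rule $a(\delta,\chi^2)$ that moves the walk at all can only be approximate.
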